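# TRADING ORDER FOR PARALLELISM IN ZERO-FINDING METHODS WHICH USE DERIVATIVE EVALUATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Brent showed that one evaluation of $f,f',\dots,f^{(m)}$ and $n$ further evaluations of $f'$, made one after another, give order $m+2n+1$ at a simple zero of a real function. We ask what order remains if the $n$ evaluations are made in $r$ parallel rounds. Methods are deterministic and without memory, $m\ge1$ is fixed, and error bounds are required to be uniform over bounded families of smooth functions. For fixed $D\ge0$ and large $n$, the least number of rounds in which order $m+2n+1-D$ is attainable lies between constant multiples of $n^{1/(D+1)}/\log n$ and $n^{1/(D+1)}$. If $n+m+1$ is prime the logarithm may be omitted, and the full order needs exactly $\lceil n/m\rceil$ rounds. For fixed $r$ the least loss of order grows like $n^{1/r}$, and for $r=1$ it is exactly $\lfloor n/(m+1)\rfloor$. The methods use almost orthogonal polynomials. The lower bounds for fixed $D$ use $p$-adic properties of quasi-orthogonal polynomials.

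## 1. Introduction

Brent [1], generalizing a fourth-order method of Jarratt [5], gave two classes of zero-finding methods which evaluate $f,f',\dots,f^{(m)}$ at a point $x_0$ and then one derivative of $f$ at $n$ other points. We consider the case in which this derivative is $f'$. In Brent's class $B$ the $n$ points are chosen together, and the order is $\min(m+2n+1,\,2m+n+1)$. In his class $C$ each point depends on all the earlier values, and the order is $m+2n+1$. Meersman [7] and Woźniakowski (see [1, Section 5]) showed that this order is optimal.

Thus class $B$ uses one round of evaluations and loses $n-m$ from the optimal order when $n>m$, while class $C$ uses $n$ rounds and loses nothing. It does not seem to have been asked whether either cost is necessary, or what lies between the two classes.

Parallel zero-finding has been studied since Miranker [8] and Winograd [12]. The strongest general restriction known to us is due to Colbrook [3, Corollary 1.3]: groups of $\ell_1,\ell_2,\dots$ function or derivative evaluations give order at most $\ell_1\prod_{s\ge2}(\ell_s+1)$. For Brent's information this number is at least $(m+1)(n+1)$, so it does not exclude order $m+2n+1$ even in one round.

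Our main result (Theorem 6.3) is that, for fixed $m$ and $D$, about $n^{1/(D+1)}$ rounds are necessary and sufficient for order $m+2n+1-D$. Order is understood in the uniform sense of Section 2. The upper and lower bounds differ by a factor $O(\log n)$, and by a bounded factor if $n+m+1$ is prime. So the optimal order allows very little parallelism, but giving up one unit of order reduces the number of rounds to $O(\sqrt n)$. For example, if $m=1$ and $n=15$, order 32 needs all 15 rounds, while order 31 is attainable in five.

For fixed $m$ and $r$, the least loss of order grows like $n^{1/r}$ (Theorem 6.2). In one round it is $\lfloor n/(m+1)\rfloor$ (Theorem 6.1), so class $B$ is not optimal among one-round methods if $n\ge m+2$.

Section 2 defines the methods and Section 4 proves their order. Section 3 contains the results on orthogonal polynomials which we need. Primes enter there because a few of the nodes of a Gaussian rule might happen to form a rule of unusually high degree, which would let a method locate the zero early. Section 5 treats arbitrary methods, and Section 6 compares the upper and lower bounds. Explicit methods, Runge–Kutta methods and open questions follow in Sections 7 to 9.

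## 2. The methods

Let $m,n,r$ be positive integers. A *method with $r$ rounds* is a deterministic rule which receives $x_0$ and $f(x_0),\dots,f^{(m)}(x_0)$, evaluates $f'$ at $n$ real points in $r$ rounds, and returns a number $x_1$. The number and position of the points in a round may depend in any way on the data obtained before that round. A method which uses fewer than $n$ points may be padded in its last round. Arithmetic is exact.

A method has *order at least $\rho$* if, for each $K\ge1$, there are $C,\delta_0>0$ such that $x_1$ is defined and

$$|x_1-\zeta|\le C|x_0-\zeta|^\rho \tag{2.1}$$

whenever $|x_0-\zeta|\le\delta_0$, $f\in C^{m+2n+1}(\mathbb R)$, $f(\zeta)=0$, $|f'(\zeta)|\ge1/K$, and the first $m+2n+1$ derivatives of $f$ are bounded by $K$ on $[\zeta-1,\zeta+1]$. A uniformity condition of this kind is also used by Woźniakowski [13], and Brent's methods satisfy it. Our lower bounds use (2.1) only for bounded families of polynomials, so they are unaffected if more smoothness is assumed.

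### The class $E(m,n,r)$

A method in this class is specified by integers $h\ge0$, $j\ge1$ and $1\le s_1<\dots<s_h\le r$, with $hj<n$. Put $N=n-\lceil h/2\rceil j$ and $i_0=0$, and define

$$a_s=m+i_{s-1},\qquad i_s=\min(N,\ a_s+j\,a_s^*). \tag{2.2}$$

Here $a_s^*=a_{s_l}$ for the largest $s_l\le s$, and $a_s^*=0$ if there is no such $s_l$. We require that

$$i_r=N. \tag{2.3}$$

For real $c_1,\dots,c_{h+1}$ and a polynomial $g$, let $g^*(t)=t^mg(t)$ if $h$ is even, and $g^*(t)=t^m(c_1-t)^jg(t)$ if $h$ is odd. Write $T_cg^*$ for the Taylor polynomial of $g^*$ of degree $j-1$ about $c$, and set

$$M(g)=\int_0^{c_{h+1}}g^*\,dt-\sum_{\substack{2\le l\le h\\ l\equiv h\ (\mathrm{mod}\ 2)}}\int_{c_{l-1}}^{c_{l+1}}T_{c_l}g^*\,dt. \tag{2.4}$$

Given $z_1,\dots,z_s$, let $M_s$ be this functional with

$$c_l=z_{\min(s,s_l)}\quad(1\le l\le h),\qquad c_{h+1}=z_s. \tag{2.5}$$

If $z_1=1$, then $M_1$ is integration over $[0,1]$ with the weight $t^m$ or $t^m(1-t)^j$. Let $\alpha_1,\dots,\alpha_N$ be the zeros, in any order, of the Jacobi polynomial of degree $N$ for that weight. One iteration is as follows.

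1. If $f(x_0)=0$, return $x_0$. Otherwise let $x_0+\Delta$ be the zero nearest $x_0$ of the Taylor polynomial of $f$ of degree $m$. Put $\delta=|\Delta|$ and $F(t)=f(x_0+\Delta t)/\Delta$.

2. Carry out steps 3 to 5 for $s=1,\dots,r$.

3. Let $P_s$ be the polynomial of degree at most $m+i_{s-1}$ which matches $F,\dots,F^{(m)}$ at $0$ and $F'$ at $\tau_1,\dots,\tau_{i_{s-1}}$. Let $z_s$ be its zero in $[0,2]$.

4. Let $\pi_s$ be the monic polynomial of degree $N$ which vanishes at $\tau_1,\dots,\tau_{i_{s-1}}$ and satisfies
$$M_s(\pi_sq)=0\qquad\text{for }\deg q<N-i_{s-1}. \tag{2.6}$$
For $i_{s-1}<l\le i_s$, let $\tau_l$ be the zero of $\pi_s$ nearest $\alpha_l$.

5. Evaluate $F'(\tau_l)$ for $i_{s-1}<l\le i_s$. If $s=r$, also evaluate $F'$ at $j$ points within $\delta^n$ of $z_{s_l}$, for each $l\equiv h\pmod2$ with $1\le l\le h$. Choose these $n-N$ points to be distinct.

6. Let $P$ be the polynomial of degree at most $m+n$ which matches all the data, and let $\bar z$ be its zero in $[0,2]$. Return $x_1=x_0+\Delta\bar z$.

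### Comments on $E(m,n,r)$

If $h=0$ we have essentially Brent's class $C$, with $m$ points in each round. The upper limit of integration follows the current approximation to the zero, and the nodes not yet used are moved to compensate.

In rounds $s_1,\dots,s_h$ the current approximation is frozen. The frozen points serve alternately as breakpoints and as nodes of a composite rule on a short interval next to the zero. Each freeze costs $j$ units of order. In return, a later change in $z_s$ affects $M_s$ less, by a factor equal to the $j$-th power of the distance to the last frozen point. Fewer nodes must then be held in reserve, so the rounds can be larger.

The points added in step 5 may be very close together. Our results concern order in exact arithmetic, and say nothing about rounding errors.

## 3. Almost orthogonal and quasi-orthogonal polynomials

The first theorem adapts Brent's Theorem 3.2 in [1] to a changing functional and to groups of nodes.

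**THEOREM 3.1.** *Let $\alpha_1,\dots,\alpha_N$ be the Gaussian nodes for a positive weight $\omega$ on $(0,1)$, and let $0=i_0<i_1\le\dots\le i_r=N$. Let $M_1,\dots,M_{r+1}$ be real linear functionals on the polynomials of degree less than $2N$, with $M_1(g)=\int_0^1\omega g\,dt$ and*

$$M_{s+1}-M_s=O(\delta^{i_s})\qquad(1\le s\le r). \tag{3.1}$$

*For small $\delta$, step 4 above defines unique polynomials $\pi_s$ and real nodes $\tau_l=\alpha_l+O(\delta)$, and*

$$M_{r+1}(\pi_rt^d)=O(\delta^{N-d})\qquad(0\le d<N). \tag{3.2}$$

PROOF. The polynomial $\pi_1$ is $\prod(t-\alpha_l)$. We show by induction that $\pi_{s+1}=\pi_s+O(\delta^{i_s})$. Put $\varphi=\prod_{l\le i_s}(t-\tau_l)$. We need $\pi_{s+1}=\pi_s+\varphi u$, where $\deg u<N-i_s$ and

$$M_{s+1}(\varphi uq)=-M_{s+1}(\pi_sq)\qquad\text{for }\deg q<N-i_s.$$

The right side is $O(\delta^{i_s})$, by (2.6) and (3.1). As $\delta\to0$, $\varphi$ tends to $\varphi^0=\prod_{l\le i_s}(t-\alpha_l)$, and the bilinear form on the left tends to

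$$\int_0^1\omega\varphi^0uq\,dt=\sum_{l>i_s}w_l\varphi^0(\alpha_l)u(\alpha_l)q(\alpha_l),$$

where the $w_l>0$ are the Gaussian weights. This form is nonsingular, so $u$ is unique and is $O(\delta^{i_s})$. The zeros of $\pi_{s+1}$ are real, since they are small real perturbations of simple zeros.

Given $d<N$, choose $s$ with $i_{s-1}<N-d\le i_s$. Then $M_s(\pi_st^d)=0$. Both $M_{r+1}-M_s$ and $\pi_r-\pi_s$ are $O(\delta^{i_s})$, and (3.2) follows. ∎

For the rest of this section $0\le D<n$. The monic orthogonal polynomials for the weight $t^m$ on $[0,1]$ are (see Szegő [9, Chapter 4])

$$G_N(t)=\sum_{l=0}^N(-1)^l\gamma_{N,l}\,t^{N-l},\qquad \gamma_{N,l}=\binom Nl\binom{N+m}l\Big/\binom{2N+m}l. \tag{3.3}$$

Let $p$ be a prime, and extend the $p$-adic absolute value $|\cdot|_p$ to $\mathbb R$ in any way, with $|p|_p=1/p$. We call $p$ *good* if

$$|\gamma_{N,l}|_p\le p^{l/p}\qquad\text{for } n-D\le N\le n,\ \ 0\le l\le N. \tag{3.4}$$

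For $\theta>0$ and $q=\sum c_lt^l\neq0$, put $\|q\|=\max|c_l|_p\theta^l$, and let $\deg_\theta q$ be the largest $l$ at which the maximum is attained. By Gauss's lemma, $\deg_\theta$ is additive on products. If several polynomials have distinct $\theta$-degrees, then any nontrivial linear combination of them has one of these $\theta$-degrees, namely the highest among its terms of greatest norm.

The next theorem bounds the degree of a quadrature rule formed from some of the nodes of a nearly Gaussian rule. Valuations of coefficients such as (3.3) have long been used to study the irreducibility of Legendre polynomials (see Wahab [10]).

**THEOREM 3.2.** *Let $q=q_1q_2\ne0$, where $q_1,q_2$ are real polynomials of degree at most $i$ and $n-i$. Suppose that $\int_0^1t^{m+d}q\,dt=0$ for $0\le d<n-D$. Let $e\ge0$ be the least integer with $\int_0^1t^{m+e}q_1\,dt\ne0$. Then:*

*(a) $e\le i$.*

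*(b) If $n+m+1$ is prime, $2D<n$ and $i<n-D$, then $e\le D$.*

*(c) If $p$ is a good prime and $p>\max(m+i,D)$, then $m+i+e\le p-1+D$.*

PROOF. Part (a) holds because $\int_0^1t^mq_1^2\,dt>0$. For the other parts, note that $q$ is a linear combination of $G_{n-D},\dots,G_n$.

(b) Take $p=n+m+1$ and $\theta=1$, and let $N=n-d$ with $0\le d\le D$. The numerator in (3.3) is prime to $p$. Since $p\le2N+m<2p$, the denominator is divisible by $p$ precisely when $l>2N+m-p=N-d-1$, and then only once. Hence $\deg_1G_{n-d}=d$. It follows that $\deg_1q\le D$, and so $\deg_1q_1\le D$.

Scale $q_1=\sum c_lt^l$ so that $\|q_1\|=1$. Then $|c_l|_p<1$ for $l>D$. If $e>D$, we have

$$\sum_l\frac{c_l}{m+d+l+1}=0\qquad(0\le d\le D),$$

and every denominator is less than $p$. So the matrix $\big(1/(m+d+l+1)\big)_{0\le d,l\le D}$ maps $(c_0,\dots,c_D)$ to a vector whose entries have absolute value less than 1. Since $m+2D+1<p$, the entries of this matrix are $p$-adic units, and so is its determinant, by Cauchy's formula. Thus every $|c_l|_p<1$, a contradiction.

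(c) Take $\theta=p^{1/p}$. By (3.4), $\deg_\theta G_N=N$ for $n-D\le N\le n$, so $\deg_\theta q\ge n-D$. Hence $i'=\deg_\theta q_1$ satisfies $i-D\le i'\le i$. Put $d=p-1-m-i'\ge0$ and write $t^{m+d}q_1=\sum c_lt^l$. This polynomial has $\theta$-degree $p-1$, and degree at most $p-1+D<2p-1$. Therefore, for $l\ne p-1$,

$$\Big|\frac{c_l}{l+1}\Big|_p=|c_l|_p\le\theta^{p-1}|c_{p-1}|_p<\Big|\frac{c_{p-1}}p\Big|_p.$$

So its integral over $[0,1]$ is not zero, and $e\le d\le p-1-m-i+D$. ∎

To count good primes we use a special case of the equidistribution estimate of Matomäki, Radziwiłł, Shao, Tao and Teräväinen [6, Section 1]. Fix $A>0$ and a smooth function $W$ on $\mathbb R^2$ with period 1 in each variable. Then, uniformly for $2\le N_1,N_2\le T^A$,

$$\sum_{T\le p\le2T}W\Big(\frac{N_1}p,\frac{N_2}{p^2}\Big)=\int_T^{2T}W\Big(\frac{N_1}t,\frac{N_2}{t^2}\Big)\frac{dt}{\log t}+O\Big(\frac T{\log^2T}\Big). \tag{3.5}$$

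**LEMMA 3.1.** *Fix $m$, $D$ and $\varepsilon>0$. There is $c>0$ such that, for large $n$ and $n^\varepsilon\le T\le n/8$, the interval $[T,2T]$ contains at least $cT/\log T$ good primes.*

PROOF. Braces denote fractional parts. We first show that a prime $p\in[T,2T]$ is good if

$$\{n/p\}\in[0.1,0.4],\quad\text{and either }\ T\ge2\sqrt n\ \text{ or }\ \{2n/p^2\}\in[0.1,0.9]. \tag{3.6}$$

The exponent of $p$ in $\binom Xl$ is the number of $k\ge1$ for which $l\bmod p^k>X\bmod p^k$. Only powers $p^k\le X$ can contribute.

The first condition gives $(2N+m)\bmod p\ge N\bmod p$ for $n-D\le N\le n$. So a contribution of $k=1$ to the denominator of (3.3) is cancelled by one to $\binom Nl$. If $T\ge2\sqrt n$, no $k\ge2$ contributes. Otherwise $k\ge2$ can contribute to the denominator only if $l>(2N+m)\bmod p^2\ge p^2/20$. In that case the number of contributions is at most $\log(2n+m)/\log p\le p/20<l/p$. This proves (3.4).

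Choose smooth periodic functions $W_1,W_2$ with values in $[0,1]$. Let $W_1$ be supported in $[0.1,0.4]$ and equal to 1 on $[0.2,0.3]$. Let $W_2$ be supported in $[0.1,0.9]$ and equal to 1 on $[0.15,0.85]$, except that $W_2\equiv1$ if $T\ge2\sqrt n$. Apply (3.5) to $W_1(x)W_2(y)$ with $N_1=n$, $N_2=2n$, and substitute $u=n/t$. It is enough to show that $W_1(u)W_2(2u^2/n)=1$ on a fixed proportion of the interval $n/2T\le u\le n/T$.

This is clear if $W_2\equiv1$, since the interval has length at least 4. Otherwise its length exceeds $\sqrt n/4$, and $y=2u^2/n$ runs over $[Y/4,Y]$, where $Y=2n/T^2>1/2$. Since $dy/du$ varies by a factor of only 2, we have $\{y\}\in[0.2,0.8]$ for a fixed proportion of the $u$. Since $dy/du\le4/T$, we have $W_2(y)=1$ throughout a fixed proportion of the intervals between consecutive integers $u$. Finally, $W_1=1$ on a tenth of each such interval. ∎

## 4. The order of the new methods

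**THEOREM 4.1.** *A method in $E(m,n,r)$ has order at least $m+2n+1-hj$.*

PROOF. All implied constants depend only on $K$ and the parameters of the method. By Taylor's theorem, $\delta$ is comparable to $|x_0-\zeta|$, and the zero $z=(\zeta-x_0)/\Delta$ of $F$ is $1+O(\delta^m)$. On $[0,2]$, $F'$ is bounded away from zero and $F^{(l)}=O(\delta^{l-1})$ for $1\le l\le m+2n+1$.

The polynomial $P_s'$ interpolates $F'$ at $a_s$ points, counted with multiplicity. Wherever these lie in $[0,2]$, both $F'-P_s'$ and $F-P_s$ are $O(\delta^{a_s})$. So $z_s$ is well defined, $z_1=1$, and

$$z_s=z+O(\delta^{a_s}). \tag{4.1}$$

Put $z_{r+1}=z$, and define $M_{r+1}$ by (2.5).

We next verify (3.1). Suppose that exactly $k$ of the $s_l$ are at most $s$. In passing from $M_s$ to $M_{s+1}$, the points $c_1,\dots,c_k$ stay fixed, and the common value $c$ of the others moves from $z_s$ to $z_{s+1}$. If $k=0$, then $\partial M/\partial c=O(1)$. If $k\ge1$, then $g^*$ does not depend on $c$, and (2.4) gives

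$$\frac{\partial M(g)}{\partial c}=\begin{cases}g^*(c)-(T_{c_k}g^*)(c)&\text{if }k\equiv h\pmod 2,\\[4pt] -\,g^{*(j)}(c)\displaystyle\int_{c_k}^c\frac{(t-c)^{j-1}}{(j-1)!}\,dt&\text{otherwise.}\end{cases}$$

(If $k=1$ and $h$ is odd, then $T_{c_1}g^*=0$.) Both expressions are $O(|c-c_k|^j)$, which is $O(\delta^{ja_s^*})$ by (4.1). Since $z_{s+1}-z_s=O(\delta^{a_s})$, we obtain (3.1) from (2.2). The induction in Theorem 3.1 thus applies round by round. It shows that the method is well defined and that (3.2) holds.

Let $D=hj$, and let $\Pi$ be $t^m$ times the monic polynomial whose zeros are the $n$ evaluation points. Let $v$ be the product of $(t-z_{s_l})^j$ over the indices $l$ in the sum (2.4). For $g=\pi_rvt^d$ we have $g^*=\pm\Pi t^d+O(\delta^n)$, and all the Taylor polynomials in (2.4) vanish. Since $N-\deg v=n-D$, (3.2) gives

$$\int_0^z\Pi t^d\,dt=O(\delta^{n-D-d})\qquad(0\le d<n-D). \tag{4.2}$$

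Now $F'-P'=\Pi S$, where $S(t)$ is a divided difference of $F'$ of order $m+n$. For $d\le n$ we have $S^{(d)}=O(\delta^{m+n+d})$, however close the nodes are. Expand $S$ about 0 with a remainder of order $n-D$, and use (4.2). This gives

$$P(z)=-\int_0^z\Pi S\,dt=O(\delta^{m+2n-D}).$$

As $P'$ is bounded away from zero, $x_1-\zeta=\Delta(\bar z-z)=O(\delta^{m+2n+1-D})$. ∎

## 5. Restrictions on arbitrary methods

Throughout this section we fix an integer $0\le D<n$ and a method with $r$ rounds whose order is at least $\rho$, for some

$$\rho>m+2n-D. \tag{5.1}$$

We perturb $f$ without changing the data already obtained, as in Brent, Winograd and Wolfe [2] and Woźniakowski [13].

A *family* is a sequence of real polynomials

$$f(x)=x-\delta+x^{m+1}g_\delta(x),$$

indexed by positive numbers $\delta\to0$, where the $g_\delta$ have bounded degrees and coefficients. We start the method at $x_0=0$. The nearby zero is $\delta z$, with $z\to1$. Write the evaluation points, in order of their rounds, as $\delta\tau_1,\dots,\delta\tau_n$. In this section $i_s$ denotes the number of points in the first $s$ rounds. Put

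$$\varphi_s(t)=t^m\prod_{l\le i_s}\frac{t-\tau_l}{1+|\tau_l|},\qquad \pi=\varphi_r.$$

Only finitely many families will occur, and we pass to subsequences without comment. Thus we may assume that the $i_s$ are constant and that each $\tau_l$ has a limit in $[-\infty,\infty]$. A superscript 0 denotes a limit as $\delta\to0$. The polynomials $\varphi_s^0$ are not zero. Let $e_s\ge0$ be the least integer with $\int_0^1\varphi_{s-1}^0t^{e_s}dt\ne0$, and put

$$a_s=m+i_{s-1}+e_s. \tag{5.2}$$

We shall see that $z$ is uncertain by about $\delta^{a_s}$ when the points of round $s$ are chosen. Since $\varphi_s^0/\varphi_{s-1}^0$ has degree at most $i_s-i_{s-1}$, we have $a_{s+1}\ge a_s$.

For $d\ge0$ define

$$\Phi_{s,d}(x)=\delta^{m+i_s+d+1}\int_0^{x/\delta}\varphi_s(t)t^d\,dt. \tag{5.3}$$

Its derivative is $x^{m+d}\prod_{l\le i_s}(x-\delta\tau_l)/(1+|\tau_l|)$, which has bounded coefficients. So, for any constant $\lambda$, $f+\lambda\Phi_{s,d}$ is a family with the same data as $f$ in the first $s$ rounds.

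**LEMMA 5.1.** *If $q$ has bounded coefficients and degree at most $d$, then*

$$\int_0^z\pi q\,dt=o(\delta^{n-D-1-d}). \tag{5.4}$$

*In particular, $\pi^0$ is orthogonal on $[0,1]$ to all polynomials of degree less than $n-D$.*

PROOF. The method returns the same $x_1$ for $f$ and $f+\Phi_{r,d}$. By (5.1) their zeros differ by $o(\delta^{m+2n-D})$, so $\Phi_{r,d}(\delta z)=o(\delta^{m+2n-D})$. This is (5.4) for $q=t^d$, and the general case follows by linearity. ∎

Thus Theorem 3.2 applies to $q=\pi^0/t^m$ and $q_1=\varphi_{s-1}^0/t^m$, with $i=i_{s-1}$ and $e=e_s$.

Suppose that exactly $J$ of the $\tau_l$ tend to 1. Let $U$ be the monic polynomial with these zeros, and let $W$ be the product of $t^m$ and the remaining linear factors of $\pi$. Then $\pi/(UW)$ is a constant which tends to $2^{-J}$, and $W^0(1)\ne0$. Define

$$V(x)=U(x)+\int_0^zW(t)\,\frac{U(x)-U(t)}{x-t}\,dt.$$

This polynomial is monic of degree $J$, and its coefficients converge. For a polynomial $\chi$, let $Q(\chi)$ be the sum of the residues of $\chi V/U$. By Hermite's interpolation formula,

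$$Q(\chi)=\int_0^zW\cdot(\chi\bmod U)\,dt.$$

Suppose that $\chi$ has bounded coefficients and degree at most $d$. Applying Lemma 5.1 to its quotient on division by $U$, we get

$$\int_0^zW\chi\,dt=Q(\chi)+o(\delta^{n-D-1-d+J}). \tag{5.5}$$

The complex zeros of $UV$ which tend to 1, counted with multiplicity, will be called *marked points*. They play the part of the frozen points of Section 2.

**LEMMA 5.2.** *A family has at most $D$ marked points. In particular, $J\le D$.*

PROOF. Let $V^0$ have a zero of order $\mu\le J$ at 1, so that there are $J+\mu$ marked points. Take $\chi=(t-1)^{J-\mu}W^0/t^m$, which has degree at most $n-\mu$. Since $U^0=(t-1)^J$ divides $\chi V^0$, we have $Q(\chi)\to0$. If $J+\mu>D$, then (5.5) gives $\int_0^1W^0\chi\,dt=0$. But this integrand is a nonzero polynomial of one sign on $[0,1]$. ∎

The *level* of a marked point $\xi$ is

$$b=\lim\frac{\log|\xi-z|}{\log\delta}\in[0,\infty].$$

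For each round $s$, let $B_s$ be the least positive integer which exceeds every level $b\le2a_s$.

Two families $f,\tilde f$ *separate at round $s$* if they give the same data before round $s$, and $|z-\tilde z|$ lies between positive multiples of $\delta^{a_s}$. They then share $a_s$, $i_s$ and $\varphi_s$. A tilde denotes a quantity belonging to $\tilde f$.

**LEMMA 5.3.** *If two families separate at round $s$, then*

$$i_s\le(4D+1)a_s+3D. \tag{5.6}$$

PROOF. Write $\pi=\varphi_s\psi$ and $\tilde\pi=\varphi_s\tilde\psi$. Let $q$ be the monic polynomial whose zeros are those zeros of $\varphi_s\psi\tilde\psi$ which tend to 1. Then $\deg q\le2D$. Apply Lemma 5.1 to $f$ with the polynomial $\tilde\psi q$, and to $\tilde f$ with $\psi q$. Subtraction gives

$$\int_{\tilde z}^z\varphi_s\psi\tilde\psi q\,dt=o(\delta^{i_s-3D-1}).$$

The integrand is $q^2$ times a function which tends to a nonzero constant on the interval of integration. Since $q$ is real and monic, the modulus of the integral is at least a positive multiple of $|z-\tilde z|^{4D+1}$. Hence $(4D+1)a_s>i_s-3D-1$. ∎

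Lemma 5.3 allows $i_s$ to grow geometrically if $D>0$. The next lemma shows that a large round needs a marked point at a suitable level.

**LEMMA 5.4.** *Put $C_D=8D^2+3D$. If two families separate at round $s$, then at least one of them satisfies*

$$i_s\le a_s+C_DB_s. \tag{5.7}$$

PROOF. Write $a=a_s$, $i=i_s$ and $B=\max(B_s,\tilde B_s)$. We must show that $i\le a+C_DB$. This follows from (5.6) if $D=0$ or $a\le2DB$. So assume that $D\ge1$ and $a>2DB$.

Factor $U=U_1U_2$ and $V=V_1V_2$ into monic polynomials, where $U_2$ and $V_2$ contain precisely the marked points of level greater than $2a$. These points lie within $\delta^{2a}$ of $z$, and the other marked points are at least $\delta^B$ from $z$. Do the same for $\tilde f$. Since $a>B$, the marked points of $\tilde f$ with level at most $2a$ are at least $\delta^B/2$ from $z$.

Let $k=\deg U_2-\deg V_2$. By symmetry we may suppose that $k\ge\tilde k$. Put $\kappa=\max(k,0)$. Let $H$ be the product of those linear factors of $W$ which come from rounds after $s$, and set

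$$\chi=\tilde HU_1\tilde U_1(t-\tilde z)^\kappa,\qquad \tilde\chi=HU_1\tilde U_1(t-\tilde z)^\kappa.$$

Then $W\chi=\tilde W\tilde\chi$. Since $\deg U_1+\kappa\le J$, both $\chi$ and $\tilde\chi$ have degree at most $n-i+2D$. From (5.5),

$$\int_{\tilde z}^zW\chi\,dt-Q(\chi)+\tilde Q(\tilde\chi)=o(\delta^{i-3D-1}). \tag{5.8}$$

With $A=\tilde H\tilde U_1V_1$ we have $\chi V/U=A\,(t-\tilde z)^\kappa V_2/U_2$. The sum of the residues of a rational function with monic denominator is a polynomial in the coefficients of the numerator and denominator. So moving all the zeros of $U_2$ and $V_2$ to $z$ changes this sum by $O(\delta^{2a})$, and

$$Q(\chi)=\operatorname*{Res}_{t=z}\frac{A(t)(t-\tilde z)^\kappa}{(t-z)^k}+O(\delta^{2a}).$$

In the same way $\tilde Q(\tilde\chi)=O(\delta^{2a})$, because $\kappa\ge\tilde k$ leaves no pole at $\tilde z$.

If $k\ge1$, the integral in (5.8) is $O(\delta^{2a})$. Expanding $\big(1+(z-\tilde z)/(t-z)\big)^k$ gives

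$$Q(\chi)=k(z-\tilde z)A(z)+O(\delta^{2a}).$$

If $k\le0$, then $Q(\chi)=O(\delta^{2a})$, and the integral is $(z-\tilde z)W(z)\chi(z)+O(\delta^{2a})$.

In each case the coefficient of $z-\tilde z$ is a product of factors bounded away from zero and at most $2D$ factors of modulus at least $\delta^B/2$. Since $a+2DB<2a$, the left side of (5.8) has modulus at least a positive multiple of $\delta^{a+2DB}$. Hence $i\le a+2DB+3D\le a+C_DB$. ∎

**THEOREM 5.1.** *Under assumption (5.1), there is one family which satisfies (5.6) and (5.7) for all $s=1,\dots,r$.*

PROOF. We prove the following statement by downward induction on $s$. Given a family $f$ and $\eta>0$, there is a family which has the same data as $f$ before round $s$, has its scaled zero within $\eta\delta^{a_s}$ of $z$, and satisfies (5.6) and (5.7) in rounds $s,\dots,r$.

For $s=r+1$ take $f$ itself. Let $s\le r$. By (5.2) and (5.3), $\Phi_{s-1,e_s}(\delta z)/\delta^{a_s+1}$ has a nonzero limit. So, for a suitable constant $\lambda$, the scaled zeros of $f$ and $f+\lambda\Phi_{s-1,e_s}$ differ by $(\eta/2+o(1))\delta^{a_s}$.

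Apply the statement for $s+1$ to each of these two families, with $\eta/8$ in place of $\eta$. Since $a_{s+1}\ge a_s$, the resulting families separate at round $s$, and both scaled zeros are within $\eta\delta^{a_s}$ of $z$. Both families satisfy the inequalities in rounds $s+1,\dots,r$. By Lemmas 5.3 and 5.4, one of them also satisfies them in round $s$.

The theorem is the case $s=1$, $f=x-\delta$. ∎

## 6. Comparison of order and number of rounds

Interpolation at $n$ equally spaced points after $x_0$, ending at the Newton approximation, gives order $m+n+1$ in one round. So a loss $D\ge n$ needs no construction, and in applying Theorem 4.1 we may assume that $hj<n$.

**THEOREM 6.1.** *The highest order of a method with one round is*

$$m+2n+1-\lfloor n/(m+1)\rfloor.$$

PROOF. Let $D_0=\lfloor n/(m+1)\rfloor$. This is the least $D\ge0$ for which

$$n-D\le m(D+1). \tag{6.1}$$

Take $h=0$ if $D_0=0$, and $h=s_1=1$, $j=D_0$ otherwise. Then (2.3) holds, and Theorem 4.1 gives the stated order.

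No order exceeds $m+2n+1$, for the proof of Lemma 5.1 with $D=-1$ would make $\pi^0$ orthogonal to $\pi^0/t^m$. It remains to show that (5.1) implies (6.1) when $r=1$.

The families $x-\delta+\lambda x^{m+1}$ all lead to the same evaluation points. With suitable bounded $\lambda$, their scaled zeros take the values $1+l\delta^m$, for $l=0,\dots,J+1$. By Lemma 5.1, $\int_0^z\pi\,dt=o(\delta^{n-D-1})$ at each of these values. Taking the difference of order $J+1$ gives

$$\delta^{m(J+1)}\pi^{(J)}(\xi)=o(\delta^{n-D-1})$$

for some $\xi\to1$. Since $\pi^0$ has a zero of order exactly $J$ at 1, we get $m(J+1)\ge n-D$. Finally $J\le D$, by Lemma 5.2. ∎

**THEOREM 6.2.** *Let $L$ be the least integer such that order $m+2n+1-L$ is attainable in $r$ rounds. Then*

$$\frac{(2n/m)^{1/r}-3}{14}\le L\le r\,(n/m)^{1/r}.$$

PROOF. If $n\le m$, then $L=0$. Otherwise take $h=r$, $s_l=l$ and $j=\lceil(n/m)^{1/r}\rceil-1$. From (2.2), $i_s\ge\min(N,m(j+1)^s)$. So (2.3) holds and $L\le rj$.

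For the lower bound we may assume that $L<n$, and apply Theorem 5.1 with $D=L$. Theorem 3.2(a) gives $a_s\le m+2i_{s-1}$. Hence, by (5.6),

$$m+2i_s\le(14L+3)(m+2i_{s-1}).$$

Thus $m+2n\le m(14L+3)^r$. ∎

We can now prove the main result.

**THEOREM 6.3.** *Fix integers $m\ge1$ and $D\ge0$. Let $R(n,D)$ be the least number of rounds in which order $m+2n+1-D$, in the sense of (2.1), is attainable. There is $c>0$, depending only on $m$ and $D$, such that for all large $n$*

$$c\,\frac{n^{1/(D+1)}}{\log n}\le R(n,D)\le(D+1)\Big(\frac nm+1\Big)^{1/(D+1)}. \tag{6.2}$$

*If $n+m+1$ is prime, the factor $\log n$ may be omitted. For every $n$ such that $n+m+1$ is prime,*

$$R(n,0)=\lceil n/m\rceil. \tag{6.3}$$

*The lower bounds hold for every order greater than $m+2n-D$.*

PROOF. For the upper bound put $q=\lceil(n/m+1)^{1/(D+1)}\rceil-1$, and take $r=(D+1)q$, $h=D$, $j=1$ and $s_l=lq+1$. Suppose that $i_r<N$. Then the minimum in (2.2) is always its second term, so

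$$a_{q+1}=m(q+1),\qquad a_{(l+1)q+1}\ge(q+1)a_{lq+1}\quad(1\le l\le D).$$

This gives $i_r=a_{r+1}-m\ge m\big((q+1)^{D+1}-1\big)\ge n$, a contradiction. So (2.3) holds and Theorem 4.1 applies. If $D=0$, the number of rounds used is $\lceil n/m\rceil$.

For the lower bounds take a method with $r$ rounds which satisfies (5.1), and the family given by Theorem 5.1. If $D=0$ and $n+m+1$ is prime, Theorem 3.2(b) gives $e_s=0$ whenever $i_{s-1}<n$. Then (5.6) gives $i_s\le i_{s-1}+m$, and (6.3) follows.

In general, arrange the numbers $1$, $n$ and $\min(n,1+\lfloor b\rfloor)$ in increasing order, where $b$ runs over the levels of the family. By Lemma 5.2 there are at most $D+2$ of these numbers. So two consecutive ones, $X<Y$, satisfy

$$Y/X\ge n^{1/(D+1)}. \tag{6.4}$$

If $2a_s+1<Y$, then $B_s<Y$, and therefore $B_s\le X$. Thus (5.7) gives

$$i_s\le a_s+C_DX\qquad\text{whenever }2a_s+1<Y. \tag{6.5}$$

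Put $C=m+D+C_D$, and let $n$, and hence $Y$, be large.

Suppose first that $n+m+1$ is prime. As long as $i_{s-1}\le Y/4$, Theorem 3.2(b) gives $a_s\le i_{s-1}+m+D$, and (6.5) gives $i_s\le i_{s-1}+CX$. Since $i_r=n\ge Y$, we get $r\ge Y/(4CX)$. By (6.4), this is the required bound.

For arbitrary large $n$, let $p$ be a good prime in $[Y/8,Y/4]$, and let $s$ be the first round with $m+i_s\ge p$. Then $m+i_{s-1}<p$, so Theorem 3.2(c) gives $a_s\le p-1+D$. By (6.5),

$$i_s-D-C_DX<p\le i_s+m.$$

Each round therefore corresponds to at most $CX$ of these primes. By Lemma 3.1 their number is at least a positive multiple of $Y/\log n$. With (6.4), this proves the lower bound in (6.2). ∎

The loss and the number of rounds can also be small together. If $n>m$, the choice $j=1$, $h=r=\lceil\log_2(n/m)\rceil$ satisfies (2.3), and makes both equal to $\lceil\log_2(n/m)\rceil$.

Table 6.1 gives some values obtained from (2.2). Its first column is optimal by Theorem 6.1, and the entries 3 and 5 in its first row cannot be achieved in fewer rounds, by (6.3). We do not claim that the other entries are optimal.

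**TABLE 6.1**

*For $m=1$, order $2n+2-D$ is attainable in $r$ rounds if $n$ does not exceed the entry*

| $D\backslash r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| 0 | 1 | 2 | 3 | 4 | 5 |
| 1 | 3 | 5 | 8 | 11 | 15 |
| 2 | 5 | 8 | 13 | 18 | 26 |
| 3 | 7 | 11 | 18 | 25 | 36 |

## 7. Two explicit methods

In both examples $m=h=j=s_1=1$ and $\Delta=-f(x_0)/f'(x_0)$. The weight is $t(1-t)$, so the $\alpha_l$ are interior Lobatto nodes.

### Order seven in one round

Take $n=3$. Evaluate $f'(x_0+\tau\Delta)$ simultaneously for

$$\tau=(5-\sqrt5)/10,\quad(5+\sqrt5)/10,\quad1.$$

Let $x_1$ be the zero near $x_0+\Delta$ of the quartic which matches the five data. The order is seven. Class $B$ gives order six from the same number of evaluations, and by (6.3) order eight needs three rounds.

### Order eleven in two rounds

Take $n=5$, and let $\alpha_1,\alpha_2$ be two of the four interior nodes of the six-point Lobatto rule on $[0,1]$. In the first round evaluate $F'(\alpha_1)$ and $F'(\alpha_2)$, and find the zero $z_2$ near 1 of the interpolating cubic. Determine the monic quadratic $q$ from

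$$\int_0^{z_2}t^{1+d}(1-t)(t-\alpha_1)(t-\alpha_2)\,q(t)\,dt=0\qquad(d=0,1).$$

In the second round evaluate $F'$ at 1 and at the zeros of $q$. Step 6 then gives order eleven.

## 8. Parallel nonlinear Runge–Kutta methods

Brent [1, Section 8] observed that a step of length $\eta$ for the scalar equation $dx/dt=g(x)$ amounts to finding a zero of

$$f(x)=\int_{x_0}^x\frac{du}{g(u)}-\eta,$$

for which $f(x_0)$ is known and $f'=1/g$. His methods have order $2n+1$ with $n+1$ successive evaluations of $g$, and Werschulz [11] proved that this order is maximal. The constants in Theorem 4.1 are uniform in $\eta$, so the same observation gives the following result.

**COROLLARY 8.1.** *For a scalar equation $dx/dt=g(x)$, with $g$ smooth and $g(x_0)\ne0$, and for $0\le D<n$, there is an explicit nonlinear Runge–Kutta method of order $2n+1-D$ which makes $n+1$ evaluations of $g$ in at most $1+(D+1)(n+1)^{1/(D+1)}$ successive stages. With two successive stages, order $1+\lceil3n/2\rceil$ is attainable.*

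By contrast, the order of an ordinary explicit Runge–Kutta method cannot exceed its number of successive stages, however many evaluations are made in parallel (see Iserles and Nørsett [4]).

## 9. Remaining questions

We have not removed the logarithm in (6.2) for general $n$. For $D=0$ it would be enough to show that $\int_0^1t^mq_1\,dt\ne0$ for every real factor $q_1$ of $G_n$ of degree less than $n$. Then (6.3) would hold for all $n$. Theorem 3.2(b) proves this only when $n+m+1$ is prime.

We have also treated only evaluations of $f'$. For Brent's methods using $f^{(k)}$ with $k\ge2$, a change in the zero alters the weight on the whole interval of integration, so the arguments of Sections 4 and 5 would have to be modified.
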